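\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\K}{\mathcal K}
\newcommand{\Hs}{\mathcal H}
\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathcal U}
\newcommand{\be}{\mathbb E}
\newcommand{\bn}{\mathbb N}
\newcommand{\br}{\mathbb R}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Decay Threshold for Learning Parametric Elliptic PDEs\\ by Regularized Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

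\begin{document}
\maketitle

\begin{abstract}
We study learning the solution map of an affine-parametric elliptic equation with arbitrarily many parameters. We assume only uniform ellipticity and nonincreasing bounds $b_j$ on the coefficient functions. Yang and Shi obtained error bounds independent of the number of parameters for $b_j=Bj^{-\beta}$ with $\beta>3$, and asked whether this condition can be relaxed. We find the exact conditions. Dimension-free learning is possible if and only if $b_j\to0$, and an algebraic rate is possible if and only if $b_j=O(1/j)$. Regularized stochastic gradient descent (SGD) with one explicit kernel, independent of $(b_j)$, achieves both. For $0<\beta<1$, beyond the summable range of the classical theory, the optimal error after $T$ samples is $T^{-\Theta(1/\log\log T)}$, and we determine the exponent up to an absolute factor. The lower bounds hold for all linear estimators and all linear output spaces, and for all estimators when the solution is observed through an unknown linear operator. The upper bounds hold for the last iterate, in expectation and with high probability.
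\end{abstract}

\section{Introduction}

We consider the diffusion problem
\begin{equation}\label{pde}
-\nabla\cdot\big(a(x,\zeta)\nabla u(x,\zeta)\big)=f(x),\qquad
a(x,\zeta)=a_0(x)+\sum_{j\ge1}\zeta_ja_j(x),
\end{equation}
on a bounded Lipschitz domain $\Omega\subset\br^d$, $d\ge1$, with zero boundary values. The parameter $\zeta$ lies in $\X=[-1,1]^{\bn}$. The solution $u(\zeta)$ lies in $\Y=H_0^1(\Omega)$, with norm $\|v\|=\|\nabla v\|_{L^2}$. The data are independent copies $(\zeta^t,y_t)$ of
\begin{equation}\label{model}
y=h^\dagger(\zeta)+\epsilon,\qquad h^\dagger(\zeta)=Gu(\zeta),\qquad\zeta\sim\mu .
\end{equation}
Here $G$ is a linear observation operator on $\Y$, and $G=I$ corresponds to observing the solution itself. The task is to estimate $h^\dagger$ without knowing the functions $a_j$.

\citet[Section 4.2]{YS} apply regularized SGD with product kernels to this model. They prove a prediction error of order $T^{-2/3}$, uniformly in the number of parameters, when $\|a_j\|_\infty\le Bj^{-\beta}$ with $\beta>3$. They ask whether slower decay suffices, and whether kernels better suited to the equation give stronger guarantees.

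The first question is not specific to SGD. Since \citet{CDS}, the standard hypothesis for avoiding the curse of dimensionality in \eqref{pde} has been $(\|a_j\|_\infty)\in\ell^p$ with $p<1$. Uniform ellipticity, however, only bounds $\sum_j|a_j(x)|$ at each point, so it allows arbitrarily slow decay of the norms. Slow decay is known to be harmless if the supports of the $a_j$ are localized \citep{BCM}. To our knowledge, all earlier rates that use only the sizes of the $a_j$ require these sizes to be summable, and the exact boundary was not known.

We determine this boundary. The algorithm is regularized SGD with an operator-valued kernel $\K I$, started from $h_1=0$:
\begin{equation}\label{sgd}
h_{t+1}=h_t-\eta_t\big(\K(\zeta^t,\cdot)(h_t(\zeta^t)-y_t)+\lambda_th_t\big).
\end{equation}
We use two schedules, each with a parameter $\theta\in(0,1)$.

\medskip\noindent\textbf{The finite-horizon setting.} The sample size $T$ is known, and $\eta_t=\frac12T^{-\theta}$, $\lambda_t=1/T$.

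\medskip\noindent\textbf{The online setting.} The sample size is not known, and $\eta_t=\frac12(t+1)^{-\theta}$, $\lambda_t=2(t+1)^{\theta-1}$.

\medskip
Our contributions are as follows. First, for every decay profile we identify a counting function that governs the sample complexity from above and below. It shows that algebraic rates hold exactly under the weak-$\ell^1$ condition $b_j=O(1/j)$. Second, we construct one kernel with which \eqref{sgd} attains the upper bound for all profiles. Third, we obtain the following optimal squared errors for $b_j=Bj^{-\beta}$.

\begin{center}
\begin{tabular}{ccc}
\toprule
$\beta>1$&$\beta=1$&$0<\beta<1$\\
\midrule
$T^{-(1-\frac1{2\beta})+o(1)}$&$T^{-\Theta(1/\log(2+B))}$&$T^{-\Theta\left(\frac{\beta}{(1-\beta)\log\log T}\right)}$\\
\bottomrule
\end{tabular}
\end{center}

Thus $\beta>3$ can be replaced by $\beta>0$ for dimension-free convergence, by $\beta\ge1$ for an algebraic rate, and by $\beta\ge3/2$ for the rate $T^{-2/3+o(1)}$. None of these three thresholds can be lowered.

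Section \ref{results} states the results, and Section \ref{discussion} relates them to earlier work. Section \ref{decomposition} decomposes the error of SGD. Section \ref{estimates} contains the estimates for the kernel and the PDE. Sections \ref{upper} and \ref{lower} prove the upper and lower bounds.

\section{Main Results}\label{results}

Let $\mu=\mu_1^{\otimes\bn}$, where $\mu_1$ is the arcsine or the uniform law on $[-1,1]$. Its orthonormal polynomials $p_l$ satisfy $\|p_l\|_\infty^2\le2l+1$. For finitely supported $\nu\in\bn_0^{\bn}$, put $|\nu|=\sum_j\nu_j$ and $p_\nu(\zeta)=\prod_jp_{\nu_j}(\zeta_j)$. We write $h_\nu=\int hp_\nu\,d\mu$ and $\|h\|_\mu^2=\int\|h\|^2d\mu=\sum_\nu\|h_\nu\|^2$. The prediction error of SGD is $\Err_T=\|h_{T+1}-h^\dagger\|_\mu^2$.

\subsection{Assumptions}

Fix $f\in L^2(\Omega)$ with $\|f\|_{H^{-1}}=1$, numbers $\kappa\in(0,1)$ and $\sigma>0$, and a positive nonincreasing sequence $b=(b_j)$.

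\begin{assumption}[Ellipticity and decay]\label{a1}
The $a_j$ belong to $L^\infty(\Omega)$, and almost everywhere
\[
a_0\ge1,\qquad\sum_{j\ge1}|a_j|\le\kappa a_0,\qquad|a_j|\le b_ja_0\quad(j\ge1).
\]
\end{assumption}

The conditions $a_0\ge1$ and $\|f\|_{H^{-1}}=1$ are normalizations. If all finite truncations of $a$ are at least $a_{\min}>0$, as in \citet{YS}, the second inequality holds with $\kappa=1-a_{\min}/\|a_0\|_\infty$. No condition is placed on the supports or the smoothness of the $a_j$.

\begin{assumption}[Observations]\label{a2}
We have $\|G\|\le1$. The noise is centered, independent of $\zeta$, and satisfies $\|\epsilon\|\le\sigma$.
\end{assumption}

Both assumptions are in force throughout. Positive constants $c,C$ depend only on $\Omega,f,\kappa,\sigma$. They do not depend on $b$ or on the number of nonzero $a_j$. The notations $\lesssim$, $O(\cdot)$ and $o(\cdot)$ also allow dependence on fixed parameters such as $\beta,B,\theta,\varepsilon$.

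We compare SGD with three benchmarks.
\begin{itemize}
\item $\mathfrak R_T=\inf_{\hat h}\sup\be\|\hat h-h^\dagger\|_\mu^2$ is the minimax risk. The infimum is over all estimators based on $T$ samples. The supremum is over all admissible $(a_j)$, $G$ and noise laws.
\item $\mathfrak L_T$ is the same quantity with $G=I$, for estimators that are linear in $(y_1,\dots,y_T)$ given the inputs. These include ridge regression and SGD with any operator-valued kernel.
\item $\mathfrak D_T=\sup_{(a_j)}\mathfrak d_T(u)$, where
\[
\mathfrak d_T(u)=\inf_{V\subset\Y,\ \dim V\le T}\int\dist(u(\zeta),V)^2\,d\mu(\zeta).
\]
This mean-square width bounds from below the error of every surrogate with values in a $T$-dimensional space, even one built from the true coefficients. Examples are $T$-term polynomials, reduced bases, and networks with a linear decoder.
\end{itemize}
The SGD estimator is linear and takes values in the span of $y_1,\dots,y_T$. Hence all three benchmarks are at most $\sup\be\,\Err_T$.

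\subsection{The Kernel}

Let $\mathsf k(s,s')=\sum_{l\ge1}l^{-3}p_l(s)p_l(s')$ and $z(t)=1/(t\log^2(e+t))$. Define
\begin{equation}\label{kernel}
\K(\zeta,\zeta')=\sum_{m\ge1}2^{-m}\prod_{j\ge1}\frac{1+z(j/m)\,\mathsf k(\zeta_j,\zeta_j')}{1+5z(j/m)} .
\end{equation}
Expanding the products gives $\K(\zeta,\zeta')=\sum_\nu\omega_\nu p_\nu(\zeta)p_\nu(\zeta')$, where
\begin{equation}\label{eigen}
\omega_\nu=\sum_{m\ge1}\frac{2^{-m}}{Z_m}\prod_{j\in\supp\nu}\frac{z(j/m)}{\nu_j^3},\qquad Z_m=\prod_{j\ge1}\big(1+5z(j/m)\big)<\infty .
\end{equation}
Since $\sum_l(2l+1)l^{-3}<5$, we have $\sum_\nu\omega_\nu\|p_\nu\|_\infty^2\le1$. So $\K$ is continuous, positive definite and bounded by $1$. If there are only $N$ parameters, the products may be restricted to $j\le N$, and all upper bounds below hold with the same constants. From now on, SGD means \eqref{sgd} with this kernel.

\subsection{Error Bounds for Arbitrary Decay}

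For $k\in\bn$ and finite $S\subset\bn$, put
\[
w_k(S)=\prod_{j\in S}\min\{1,kb_j\},\qquad
\mathcal S_k=\{S:|S|\le k,\ w_k(S)\ge e^{-k}\},\qquad Q_b(k)=|\mathcal S_k| .
\]
If $b_j\to0$, then $1\le Q_b(k)<\infty$.

\begin{theorem}\label{thm1}
Let $b_j\to0$. In the online setting with $\theta=1/2$, for all $k,T\in\bn$,
\[
\be\,\Err_T\le C\left(e^{-ck}+\frac{e^{Ck}Q_b(k)^3}{T}+\frac{\log(3T)}{\sqrt T}\right).
\]
\end{theorem}

\begin{theorem}\label{thm2}
Let $b_j\to0$. There is one admissible sequence $(a_j)$, with $a_0=1$ and solution map $u$, such that for all $k\in\bn$ and $1\le T\le e^{-Ck}Q_b(k)$,
\[
\mathfrak R_T\ge\mathfrak D_T\ge\mathfrak d_T(u)\ge e^{-Ck}.
\]
In the same range, $\mathfrak L_T\ge e^{-Ck}$.
\end{theorem}

Thus the number of samples needed for accuracy $\varepsilon$ is $Q_b(\Theta(\log(1/\varepsilon)))$, up to a fixed power and factors polynomial in $1/\varepsilon$. The algorithm in Theorem \ref{thm1} uses no knowledge of $b$, $\kappa$, $\sigma$, $\Omega$ or $f$.

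\begin{corollary}\label{cor}
Let $E_T$ be any of $\mathfrak R_T$, $\mathfrak L_T$, $\mathfrak D_T$, or the worst-case expected error of online SGD with $\theta=1/2$. Then:
\begin{itemize}
\item[(1)] $E_T\to0$ if and only if $b_j\to0$.
\item[(2)] $E_T=O(T^{-\gamma})$ for some $\gamma>0$ if and only if $\sup_jjb_j<\infty$.
\end{itemize}
\end{corollary}

\subsection{Error Bounds for Polynomial Decay}

\begin{theorem}\label{thm3}
Let $b_j=Bj^{-\beta}$ with $B,\beta>0$.
\begin{itemize}
\item[(1)] Let $\beta>1$. Take $\theta=1-\frac1{2\beta}$ in the finite-horizon setting, or $\theta=\min\{1-\frac1{2\beta},\frac23\}$ in the online setting. Then $\be\,\Err_T\lesssim T^{-\theta+\varepsilon}$ for every $\varepsilon>0$. Conversely, $\mathfrak R_T\gtrsim T^{-(1-\frac1{2\beta})}$, even if $G=I$ is known.
\item[(2)] Let $\beta=1$. In the online setting with $\theta=1/2$,
\[
T^{-C/\log(2+B)}\lesssim\mathfrak R_T\le\sup\be\,\Err_T\lesssim T^{-c/\log(2+B)} .
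\]
\item[(3)] Let $0<\beta<1$, and put
\[
\Phi(T)=\frac{\beta}{1-\beta}\,\frac{\log T}{\log\log T},\qquad
\gamma_-=\log\Big(1+\frac1{16\kappa^2}\Big),\qquad\gamma_+=\log\frac{45}{\kappa^2}.
\]
Each $E_T\in\{\mathfrak R_T,\mathfrak L_T,\mathfrak D_T\}$ satisfies, as $T\to\infty$,
\[
e^{-(\gamma_++o(1))\Phi(T)}\le E_T\le e^{-(\gamma_--o(1))\Phi(T)} .
\]
The lower bound holds for $\mathfrak d_T(u)$ with one fixed sequence $(a_j)$. For every $\theta\in(0,1)$, online SGD satisfies $\be\,\Err_T\le e^{-((1-\theta)\gamma_--o(1))\Phi(T)}$.
\end{itemize}
\end{theorem}

The ratio $\gamma_+/\gamma_-$ is bounded by an absolute constant and tends to $1$ as $\kappa\to0$. Also $\gamma_-\ge\log(17/16)$, so the exponent in (3) does not degenerate as $\kappa\to1$.

\subsection{High-probability Error Bounds}

\begin{theorem}\label{thm4}
In either setting, let $\theta\ge1/2$ and $\delta\in(0,1/2)$. With probability at least $1-\delta$,
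\[
\Err_T\le2\,\be\,\Err_T+CT^{-\theta}\log^6(3T/\delta).
\]
\end{theorem}

Taking $\delta=T^{-2}$ and applying the Borel--Cantelli lemma shows that the online rates of Theorem \ref{thm3} with $\theta\ge1/2$ also hold almost surely.

\medskip\noindent\textbf{The origin of the threshold.}
Accuracy $e^{-k}$ requires polynomials of degree of order $k$. Any $k$ parameters with $b_j\ge1/k$ can act together at one point of $\Omega$, and their joint interaction there has size $e^{-O(k)}$. Different groups can act at different points without violating ellipticity. There are about $k^{1/\beta}$ such parameters, and the number of groups is superexponential in $k$ exactly when $\beta<1$. The upper bound shows that the nonlocal coupling in the equation creates no essentially larger set of interactions.

\section{Discussion}\label{discussion}

\noindent\textbf{Relation to approximation and operator learning.}
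Under $\ell^p$ summability with $p<1$, \citet{CDS} prove algebraic polynomial approximation rates, and \citet{ADM} obtain such rates, up to logarithms, from noiseless random samples. For noisy data, \citet{HWZ} determine the minimax exponent for holomorphic operators whose inputs decay like $j^{-s}$, $s>1$. For sufficiently regular outputs it is $1-1/(2s)$. The exponent in Theorem \ref{thm3}(1) is therefore the expected one; what that part adds is a one-pass algorithm with a kernel independent of $\beta$. \citet{AHRS} analyze Szeg\H{o} kernels for a fixed number of parameters.

Our main results concern nonsummable $b$, which these works do not cover. The rates of \citet{BCM} need a weighted bound on $\sum_j\rho_j|a_j|$ with growing weights, and Assumption \ref{a1} supplies no such weights when $b\notin\ell^1$. \citet{LZ} show that holomorphic maps nearly preserve algebraic decay of Kolmogorov widths, but our coefficient sets need not be compact in $L^\infty$. \citet{BCD} prove algebraic lower bounds on the singular values of particular parametric solutions. Theorem \ref{thm2} instead excludes every algebraic rate.

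\medskip\noindent\textbf{Relation to the analysis of Yang and Shi.}
Their theorems assume that $h^\dagger$ belongs to the reproducing kernel Hilbert space (RKHS), and their PDE kernels have product eigenvalues. Both features must be given up to reach the threshold. Appendix \ref{app} shows that for $b\notin\ell^1$ the solution maps are unbounded in the RKHS of every bounded scalar kernel. It also shows that SGD with a fixed product kernel of their form has no algebraic rate at $\beta=1$.

\medskip\noindent\textbf{Sources of the techniques.}
The summands in \eqref{kernel} are weighted kernels in the sense of \citet{SW}. Mixing over $m$ serves a purpose similar to the order-dependent weights of \citet{KSS}. Neumann series are used for width estimates by \citet{BC}. Lemma \ref{weighted} combines conjugation by weights, in the manner of \citet{CT}, with the usual number-operator bound for creation operators. The discs of radius proportional to $1-|\zeta_j|$ in Lemma \ref{active} follow a rescaling in \citet{BCM}. Lemma \ref{orth} is a standard orthogonality argument, as in \citet{Barron}, and Proposition \ref{laminate} uses the classical continuity of the flux across a laminate. The SGD analysis follows \citet{TY} and the truncation argument of \citet{YS}.

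\medskip\noindent\textbf{Scope.}
The lower bounds concern the worst case over coefficient functions; particular families can be much easier. For $\beta\le1$, the bound against \emph{all} estimators uses an unknown $G$. When $G=I$, we make no claim against a method that is nonlinear in the data and also has no low-dimensional linear output space. The exact constant between $\gamma_-$ and $\gamma_+$ remains open.

\section{Error Decomposition}\label{decomposition}

The energy estimate gives $\|u(\zeta)\|\le(1-\kappa)^{-1}$, so $\|y\|\le M:=\sigma+(1-\kappa)^{-1}$. The RKHS $\Hs$ of $\K I$ has norm $\|h\|_\Hs^2=\sum_\nu\|h_\nu\|^2/\omega_\nu$, and $\sup_\zeta\|h(\zeta)\|\le\|h\|_\Hs$. The integral operator of $\K$ acts by $(Lh)_\nu=\omega_\nu h_\nu$, with $0<\omega_\nu\le1$. In both settings the step sizes are nonincreasing, and
\begin{equation}\label{steps}
\eta_t(1+\lambda_t)\le1,\qquad\eta_t\le\tfrac12t^{-\theta}\qquad(t\le T).
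\end{equation}

Let $\bar h_t=\be h_t$ and $e_t=h_t-\bar h_t$. Taking expectations in \eqref{sgd} gives $(h^\dagger-\bar h_t)_\nu=r_t(\omega_\nu)h_\nu^\dagger$, where
\begin{equation}\label{residual}
r_1(\omega)=1,\qquad r_{t+1}(\omega)=(1-\eta_t\omega-\eta_t\lambda_t)r_t(\omega)+\eta_t\lambda_t .
\end{equation}
Define the approximation error $\T_1=\sum_\nu r_{T+1}(\omega_\nu)^2\|h_\nu^\dagger\|^2$ and the sample error $\T_2=\|e_{T+1}\|_\mu^2$. Then
\begin{equation}\label{split}
\be\,\Err_T=\T_1+\be\T_2,\qquad\Err_T\le2\T_1+2\T_2 .
\end{equation}

\begin{lemma}\label{bias}
For $\omega\in(0,1]$ we have $0\le r_t(\omega)\le1$. In the online setting, $r_{T+1}(\omega)\le2T^{\theta-1}/\omega$. In the finite-horizon setting, $r_{T+1}(\omega)\le e^{-\omega T^{1-\theta}/2}+T^{-\theta}$.
\end{lemma}

\begin{proof}
The first and last claims follow by iterating \eqref{residual} and using \eqref{steps}. In the online setting we show $r_t\le\lambda_t/\omega$ by induction. This holds for $t=1$ since $\lambda_1\ge1$. If it holds for $t$, then $r_{t+1}\le(1-\eta_t\lambda_t)\lambda_t/\omega=\frac t{t+1}\lambda_t/\omega\le\lambda_{t+1}/\omega$.
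\end{proof}

We use the following inequality of \citet{Pinelis}, in the form of \citet[Proposition A.3]{TY}. Let $(X_t)_{t\le n}$ be martingale differences in a Hilbert space, with $\|X_t\|\le m$ and $\sum_t\be_{t-1}\|X_t\|^2\le v^2$ almost surely. For $\delta\in(0,2/e)$, with probability at least $1-\delta$,
\begin{equation}\label{pinelis}
\Big\|\sum_{t\le n}X_t\Big\|^2\le8(m^2+v^2)\log^2(2/\delta).
\end{equation}

\begin{proposition}\label{sample}
In both settings, $\be\T_2\lesssim T^{-\theta}\log(3T)$. If $\theta\ge1/2$ and $\delta\in(0,1/2)$, then $\T_2\le CT^{-\theta}\log^6(3T/\delta)$ with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
\emph{Preliminary bounds.} Expand the square in \eqref{sgd} and use $\K\le1$ and $\eta_t\le1-\eta_t\lambda_t$. This gives
\[
\|h_{t+1}\|_\Hs^2\le\|h_t\|_\Hs^2+\eta_t(1-\eta_t\lambda_t)\big(\|y_t\|^2-\|h_t(\zeta^t)\|^2\big).
\]
Hence
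\begin{equation}\label{crude}
\|h_{t+1}\|_\Hs^2\le M^2\sum_{i\le t}\eta_i,\qquad\|e_{t+1}\|_\mu^2\le4M^2\sum_{i\le t}\eta_i .
\end{equation}
Let $\xi_t=\K(\zeta^t,\cdot)(y_t-h_t(\zeta^t))-L(h^\dagger-h_t)$. These are martingale differences in $\Hs$, and
\[
e_{n+1}=\sum_{t\le n}\eta_t\Pi_{t,n}\xi_t,\qquad\Pi_{t,n}=\prod_{i=t+1}^n\big(I-\eta_i(L+\lambda_iI)\big).
\]
Since $0\le r_t\le1$, we have $\be\|y-\bar h_t(\zeta)\|^2\le\be\|y\|^2\le M^2$. Therefore
\begin{equation}\label{variance}
\be_{t-1}\|\xi_t\|_\Hs^2\le\be_{t-1}\|y_t-h_t(\zeta^t)\|^2\le2M^2+2\|e_t\|_\mu^2 .
\end{equation}
Both schedules satisfy $\eta_t\prod_{i=t+1}^n(1-\eta_i\lambda_i)\le\eta_n$; in the online setting the product equals $(t+1)/(n+1)$. Moreover, $0\le1-\eta_i(\omega+\lambda_i)\le(1-\eta_i\lambda_i)e^{-\eta_i\omega}$, and $\omega e^{-2\omega x}\le1/(1+x)$ for $\omega\le1$ and $x\ge0$. It follows that for $g\in\Hs$,
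\begin{equation}\label{propagator}
\|\eta_t\Pi_{t,n}g\|_\mu^2\le\frac{\eta_n^2}{1+(n-t)\eta_n}\|g\|_\Hs^2\le\frac{\eta_n}{n-t+1}\|g\|_\Hs^2 .
\end{equation}

\emph{Expectation.} Orthogonality of martingale differences, \eqref{variance} and \eqref{propagator} give
\[
\be\|e_{n+1}\|_\mu^2\le2\eta_n\log(3n)\Big(M^2+\max_{t\le n}\be\|e_t\|_\mu^2\Big).
\]
By \eqref{steps}, there is $n_0=n_0(\theta)$ with $4\eta_n\log(3n)\le1$ for $n_0\le n\le T$. By \eqref{crude}, $\|e_t\|_\mu^2\le2M^2n_0$ for $t\le n_0$. Induction gives $\be\|e_t\|_\mu^2\le2M^2n_0$ for all $t\le T$. The display with $n=T$ proves the first claim.

\emph{High probability.} For $\theta\ge1/2$, \eqref{steps} gives $\eta_t\sum_{i\le t}\eta_i\le1$. Then \eqref{crude} yields
\[
\|\xi_t\|_\Hs^2\le16M^2/\eta_t,\qquad\|e_{n+1}\|_\mu^2\le4M^2/\eta_n .
\]
Put $\ell=\log(3T/\delta)$ and $U=160M^2\ell^3$. Let $\tilde e_{n+1}$ be the sum defining $e_{n+1}$, with $\xi_t$ replaced by $\xi_t\mathbf 1\{\|e_t\|_\mu^2\le U\}$. By \eqref{variance} and \eqref{propagator}, inequality \eqref{pinelis} applies in $L^2(\mu;\Y)$ with $m^2=16M^2\eta_n$ and $v^2=4U\eta_n\ell$. A union bound shows that, with probability at least $1-\delta$,
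\[
\|\tilde e_{n+1}\|_\mu^2\le40U\eta_n\ell^3\qquad\text{for all }n\le T.
\]
On this event, suppose that $\|e_t\|_\mu^2\le U$ for all $t\le n$, which is true for $n=1$. Then $e_{n+1}=\tilde e_{n+1}$. If $40\eta_n\ell^3\le1$, we get $\|e_{n+1}\|_\mu^2\le U$. Otherwise $\|e_{n+1}\|_\mu^2\le4M^2/\eta_n\le U$ as well. By induction, $e_{T+1}=\tilde e_{T+1}$, and $\T_2\le6400M^2\eta_T\ell^6$.
\end{proof}

\section{Intermediate Estimates for Error Analysis}\label{estimates}

Since $\|h_\nu^\dagger\|\le\|u_\nu\|$, the approximation error is controlled by the spectral tail
\[
\Delta(n)=\sup_{(a_j)}\ \sum_{\nu:\ \omega_\nu<1/n}\|u_\nu\|^2,\qquad n\ge1 .
\]
At most $n$ indices have $\omega_\nu\ge1/n$. So $\Delta(n)$ also bounds the squared error of best $n$-term polynomial approximation.

\subsection{Bounding the Eigenvalues}

For real $n>0$ and finite $S\subset\bn$, let $\pi_n(S)=\prod_{j\in S}\max\{1,j/n\}$.

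\begin{lemma}\label{eig}
There is an absolute constant $A$, and for each $\varepsilon\in(0,1]$ a constant $D=D(\varepsilon)\ge1$, such that for all $m\in\bn$, $n>0$ and $\nu$, with $S=\supp\nu$,
\[
\omega_\nu^{-1}\le e^{Am+\varepsilon|\nu|}\Big(\max\{1,Dn/m\}^{|S|}\,\pi_n(S)\Big)^{1+\varepsilon}.
\]
\end{lemma}

\begin{proof}
Since $z$ decreases, $\log Z_m\le m\int_0^\infty\log(1+5z(t))\,dt$, and the integral is finite. Thus $2^mZ_m\le e^{Am}$. Choose $D_1,D_2\ge1$ with $l^3\le D_1e^{\varepsilon l}$ and $\log^2(e+t)\le D_2\max\{1,t\}^\varepsilon$. With $D=D_1D_2$,
\[
l^3/z(t)\le e^{\varepsilon l}\max\{1,Dt\}^{1+\varepsilon}.
\]
Keep only the $m$th term in \eqref{eigen}, and use $\max\{1,Dj/m\}\le\max\{1,Dn/m\}\max\{1,j/n\}$.
\end{proof}

\subsection{Bounding the Polynomial Coefficients}

Put $\alpha_j=a_j/a_0$ and $\mathcal V=L^2(\Omega,a_0\,dx;\br^d)$. Then $\|v\|\le\|\nabla v\|_{\mathcal V}$. Let $u_N$ be the solution map with $a_j$ replaced by $0$ for $j>N$. For each $\zeta$, coercivity and dominated convergence give
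\[
(1-\kappa)\|\nabla(u-u_N)(\zeta)\|_{\mathcal V}\le\Big\|\sum_{j>N}|\alpha_j|\,\nabla u(\zeta)\Big\|_{\mathcal V}\longrightarrow0 .
\]
Hence $u$ is measurable and $\|u-u_N\|_\mu\to0$. By Fatou's lemma, it suffices to prove the bounds of this section when only finitely many $a_j$ are nonzero. We assume this for the rest of the section.

Let $P$ be the orthogonal projection of $\mathcal V$ onto $\nabla H_0^1(\Omega)$. Let $u^{(0)}$ solve the equation with coefficient $a_0$, so that $\|\nabla u^{(0)}\|_{\mathcal V}\le1$. The weak form of \eqref{pde} reads $\nabla u+P[(\alpha\cdot\zeta)\nabla u]=\nabla u^{(0)}$. Therefore
\begin{equation}\label{neumann}
u=\sum_{i\ge0}u^{(i)},\qquad\nabla u^{(i)}=-P\big[(\alpha\cdot\zeta)\nabla u^{(i-1)}\big],\qquad\|u^{(i)}(\zeta)\|\le(\kappa\|\zeta\|_\infty)^i .
\end{equation}
Each $u^{(i)}$ is a polynomial of degree at most $i$ in $\zeta$. The last bound also holds for complex $\zeta$.

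The next lemma is the main step. The projection $P$ acts only on $x$, while weights on the polynomial coefficients act only on $\zeta$. This reduces a weighted estimate for the PDE to an estimate at a single point $x$.

\begin{lemma}\label{weighted}
Let $\rho_j\ge1$, and suppose $\sum_j(\rho_j-1)^2\alpha_j(x)^2\le v^2$ almost everywhere. With $\rho^\nu=\prod_j\rho_j^{\nu_j}$, for $0\le i\le k$,
\[
\Big(\sum_\nu\rho^{2\nu}\|\nabla u_\nu^{(i)}\|_{\mathcal V}^2\Big)^{1/2}\le\big(\kappa+2v\sqrt k\big)^i .
\]
\end{lemma}

\begin{proof}
Since $\mu_1$ is symmetric, $tp_l(t)=\varsigma_{l+1}p_{l+1}(t)+\varsigma_lp_{l-1}(t)$, with $\varsigma_0=0$ and $|\varsigma_l|\le1$. On $\br^d$-valued polynomials with the $L^2(\mu)$ norm, multiplication by $\zeta_j$ is thus $R_j+R_j^*$. Here $(R_jg)_\nu=\varsigma_{\nu_j}g_{\nu-\mathbf 1_j}$, and $\mathbf 1_j$ is the $j$th unit multi-index.

Let $g$ have degree at most $k-1$, and let $(c_j)$ be a finitely supported real sequence. An index of degree at most $k$ has at most $k$ nonzero entries. By the Cauchy--Schwarz inequality,
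\[
\Big\|\sum_jc_jR_jg\Big\|_\mu^2\le k\sum_\nu\sum_{j\in\supp\nu}c_j^2|g_{\nu-\mathbf 1_j}|^2=k\sum_jc_j^2\,\|g\|_\mu^2 .
\]
By duality, the same bound holds for $\sum_jc_jR_j^*$ on polynomials of degree at most $k$.

Let $(Wg)_\nu=\rho^\nu g_\nu$. Then $WR_jW^{-1}=\rho_jR_j$ and $WR_j^*W^{-1}=\rho_j^{-1}R_j^*$. For fixed $x$,
\[
W(\alpha(x)\cdot\zeta)W^{-1}=\alpha(x)\cdot\zeta+\sum_j(\rho_j-1)\alpha_j(x)R_j-\sum_j(1-\rho_j^{-1})\alpha_j(x)R_j^* .
\]
Since $|\alpha(x)\cdot\zeta|\le\kappa$ and $1-\rho_j^{-1}\le\rho_j-1$, this operator has norm at most $\kappa+2v\sqrt k$ on polynomials of degree at most $k-1$. Apply it to $W\nabla u^{(i-1)}(x,\cdot)$, square, and integrate against $a_0\,dx$. Finally, $P$ does not increase the $\mathcal V$-norm of any coefficient. The claim follows from \eqref{neumann} by induction on $i$.
\end{proof}

\begin{lemma}\label{tail}
For $k\in\bn$, $0\le i\le k$ and $w>0$,
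\[
\sum_{\nu:\ |\nu|>i\ \text{or}\ w_k(\supp\nu)<w}\|u_\nu\|^2\le C\big(\kappa^{2i}+9^iw\big).
\]
\end{lemma}

\begin{proof}
Take $\rho_j=\min\{1,kb_j\}^{-1/2}$. Since $|\alpha_j|\le b_j$, we have $(\rho_j-1)^2\alpha_j^2\le|\alpha_j|/k$. By ellipticity, Lemma \ref{weighted} applies with $v^2=1/k$. Thus $g=\sum_{i'\le i}u^{(i')}$ satisfies $\sum_\nu\rho^{2\nu}\|g_\nu\|^2\le9^{i+1}$. It has degree at most $i$, and $\|u-g\|_\mu\le\kappa^{i+1}/(1-\kappa)$. It remains to note that $\rho^{2\nu}\ge1/w_k(\supp\nu)$.
\end{proof}

The required degree grows as $\kappa\to1$. The number of distinct variables in a term, however, can be controlled at a rate that does not degenerate.

\begin{lemma}\label{active}
For $1\le r<1/\kappa$ and $R=1+r^2/16$,
\[
\sum_\nu R^{|\supp\nu|}\|u_\nu\|^2\le(1-r\kappa)^{-2}.
\]
\end{lemma}

\begin{proof}
Let $\mu_1'$ be the density of $\mu_1$. For $0\le t<1$ we have $\mu_1([t,1])\le2(1-t)\mu_1'(t)$. This is clear for the uniform law. For the arcsine law, with $t=\cos\phi$, it is the inequality $\phi\le2\tan(\phi/2)$. For a complex polynomial $g$, integration by parts now gives
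\[
\int_0^1|g-g(0)|^2d\mu_1\le4\int_0^1|g-g(0)|\,|g'|\,(1-t)\,d\mu_1 .
\]
Apply the Cauchy--Schwarz inequality, and argue in the same way on $[-1,0]$. We obtain
\[
\sum_{l\ge1}|g_l|^2\le\int|g-g(0)|^2d\mu_1\le16\int(1-|t|)^2|g'|^2d\mu_1 .
\]

Let $Z=t+r(1-|t|)e^{\mathrm i\phi}$, where $t\sim\mu_1$ and $\phi$ is an independent uniform angle. Then $|Z|\le r$. Parseval's identity on the circle gives
\[
\be|g(Z)|^2\ge\be|g(t)|^2+r^2\be\big[(1-|t|)^2|g'(t)|^2\big]\ge|g_0|^2+R\sum_{l\ge1}|g_l|^2 .
\]
So the Gram matrix of $p_0(Z),\dots,p_l(Z)$ dominates $\operatorname{diag}(1,R,\dots,R)$. Tensor powers preserve the order of positive semidefinite matrices. Hence every $\Y$-valued polynomial $g$ in finitely many variables satisfies
\[
\sum_\nu R^{|\supp\nu|}\|g_\nu\|^2\le\be\|g(Z_1,Z_2,\dots)\|^2,
\]
where the $Z_j$ are independent copies of $Z$. For the partial sums of \eqref{neumann}, the right side is at most $(1-r\kappa)^{-2}$. Fatou's lemma completes the proof.
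\end{proof}

\subsection{Bounding the Spectral Tail}

\begin{proposition}\label{general}
If $b_j\to0$, then $\Delta\big(e^{Ck}Q_b(k)^{3/2}\big)\le Ce^{-ck}$ for all $k\in\bn$. If $b_j=B/j$, then $\Delta(n)\le Cn^{-c/\log(2+B)}$ for all $n\ge1$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{tail} with $i=\lfloor k/4\rfloor$ and $w=e^{-k}$. Since $9^{1/4}<e$, the indices outside
\[
\Lambda=\{\nu:|\nu|\le k,\ \supp\nu\in\mathcal S_k\}
\]
contribute at most $Ce^{-ck}$ to $\sum_\nu\|u_\nu\|^2$. For $\nu\in\Lambda$ and $S=\supp\nu$, Lemma \ref{eig} with $m=n=k$ and $\varepsilon=1/2$ gives $\omega_\nu^{-1}\le e^{Ck}\pi_k(S)^{3/2}$.

We claim that $\pi_k(S)\le2^kQ_b(k)$. Let $j_1,\dots,j_s$ be the elements of $S$ larger than $k$. For each $l\le s$, choose a positive integer $j_l'\le j_l$ with $j_l'\equiv l\pmod k$. There are at least $\lfloor j_l/k\rfloor\ge j_l/(2k)$ choices. Since $s\le k$, different choices give different sets $\{j_1',\dots,j_s'\}$. All these sets lie in $\mathcal S_k$ because $b$ is nonincreasing. This proves the claim, and hence the first assertion.

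If $b_j=B/j$, then $\pi_k(S)\le\max\{1,B\}^k/w_k(S)\le(e(2+B))^k$. Thus $\Delta((2+B)^{Ck})\le Ce^{-ck}$ for all $k\ge0$, which gives the second assertion.
\end{proof}

\begin{proposition}\label{power}
Let $b_j=Bj^{-\beta}$.
\begin{itemize}
\item[(1)] If $\beta>1$ and $0<\tau<2\beta-1$, then $\sup_{(a_j)}\sum_\nu\omega_\nu^{-\tau}\|u_\nu\|^2<\infty$.
\item[(2)] If $\beta<1$, then $\Delta(n)\le e^{-(\gamma_--o(1))\Phi(n)}$.
\end{itemize}
\end{proposition}

\begin{proof}
(1) Let $\kappa_1=(1+\kappa)/2$. Choose $\varepsilon\in(0,1]$ such that $\tau':=(1+\varepsilon)\tau<2\beta-1$ and $e^{\tau\varepsilon/2}\kappa_1<1$. For $n\in\bn$, the weights $\rho_j=\max\{1,j/n\}^{\tau'/2}$ satisfy
\[
\sum_j(\rho_j-1)^2\alpha_j^2\le B^2\sum_{j>n}(j/n)^{\tau'}j^{-2\beta}\lesssim n^{1-2\beta}.
\]
For $k\ge1$ we can therefore choose $n=O(k^{1/(2\beta-1)})=o(k)$ such that $\kappa+2v\sqrt k\le\kappa_1$ in Lemma \ref{weighted}. Lemma \ref{eig} with $m=\lceil Dn\rceil$ gives $\omega_\nu^{-\tau}\le e^{\tau\varepsilon k+o(k)}\rho^{2\nu}$ for $|\nu|\le k$. Hence
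\[
\Big(\sum_\nu\omega_\nu^{-\tau}\|u_\nu^{(k)}\|^2\Big)^{1/2}\le e^{o(k)}\big(e^{\tau\varepsilon/2}\kappa_1\big)^k .
\]
These bounds are summable in $k$, and the term $k=0$ contributes at most $\omega_0^{-\tau/2}$.

(2) Fix $\varepsilon\in(0,1]$, and fix $r$ and $R$ as in Lemma \ref{active}. Choose an integer $k_0\ge1$ with $\kappa^{2k_0}\le1/R$. For $s\in\bn$, set $k=k_0s$ and
\[
\Lambda=\{\nu:|\nu|\le k,\ |\supp\nu|\le s,\ w_k(\supp\nu)\ge(\kappa/3)^{2k}\}.
\]
Lemma \ref{tail} with $i=k$ and Lemma \ref{active} give $\sum_{\nu\notin\Lambda}\|u_\nu\|^2\lesssim R^{-s}$.

With $n_k=(kB)^{1/\beta}$ we have $w_k(S)=\pi_{n_k}(S)^{-\beta}$. So $\pi_{n_k}(\supp\nu)\le e^{O(s)}$ on $\Lambda$. Lemma \ref{eig} with $m=k$ and $n=n_k$ gives
\[
\log\omega_\nu^{-1}\le(1+\varepsilon)\frac{1-\beta}{\beta}\,s\log s+O(s),\qquad\nu\in\Lambda .
\]
For large $n$ and $s=\lfloor\Phi(n)/(1+2\varepsilon)\rfloor$, the right side is at most $\log n$. Thus $\Delta(n)\lesssim R^{-\Phi(n)/(1+2\varepsilon)}$. Now let $\varepsilon\downarrow0$ and $r\uparrow1/\kappa$.
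\end{proof}

\section{Convergence Analysis in Expectation and High Probability}\label{upper}

In the online setting, split $\T_1$ at $\omega_\nu=1/n$. Then \eqref{split}, Lemma \ref{bias} and Proposition \ref{sample} give, for every $n\ge1$,
\begin{equation}\label{oracle}
\be\,\Err_T\lesssim\Delta(n)+n^2T^{-2(1-\theta)}+T^{-\theta}\log(3T).
\end{equation}
The implicit constant depends only on $\kappa$, $\sigma$ and $\theta$.

\begin{proof}[Proof of Theorem \ref{thm1}]
Take $\theta=1/2$ and $n=e^{Ck}Q_b(k)^{3/2}$ in \eqref{oracle}, and apply Proposition \ref{general}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm3}]
(1) By Lemma \ref{bias},
\[
r_{T+1}(\omega)^2\lesssim(\omega T^{1-\theta})^{-\tau}+T^{-2\theta}.
\]
This holds for every $\tau>0$ in the finite-horizon setting, and for $0<\tau\le2$ in the online setting. If also $\tau<2\beta-1$, Proposition \ref{power}(1) gives $\T_1\lesssim T^{-(1-\theta)\tau}+T^{-2\theta}$. For the stated values of $\theta$, the supremum of $(1-\theta)\tau$ over these $\tau$ equals $\theta$. Add the bound on $\be\T_2$.

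(2) Take $n=T^{1/4}$ in \eqref{oracle}, and apply Proposition \ref{general}.

(3) Take $n=T^{1-\theta-\varepsilon}$ in \eqref{oracle}, with $0<\varepsilon<1-\theta$. The last two terms decay algebraically, and $\Phi(n)=(1-\theta-\varepsilon+o(1))\Phi(T)$. Apply Proposition \ref{power}(2) and let $\varepsilon\downarrow0$. This proves the bound for SGD. Letting $\theta\downarrow0$ gives the bound for the three benchmarks.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
By \eqref{split}, $\Err_T\le2\,\be\,\Err_T+2\T_2$. Apply Proposition \ref{sample}.
\end{proof}

\section{Lower Bounds}\label{lower}

All constructions in this section have $a_0=1$, so that $\|u^{(0)}\|=\|f\|_{H^{-1}}=1$.

\subsection{Constant Coefficients}

If $a_j=\alpha_j$ is constant in $x$ for each $j$, then $u(\zeta)=u^{(0)}/(1+\alpha\cdot\zeta)$. Write $p_S=\prod_{j\in S}p_1(\zeta_j)$.

\begin{lemma}\label{ridge}
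Let $\alpha$ be finitely supported with $\sum_j|\alpha_j|\le\kappa$, and let $S\subset\supp\alpha$. Then $\int(1+\alpha\cdot\zeta)^{-1}p_S\,d\mu$ has the sign of $\prod_{j\in S}(-\alpha_j)$. Its modulus is at least $|S|!\,3^{-|S|/2}\prod_{j\in S}|\alpha_j|$.
\end{lemma}

\begin{proof}
We have $p_1(t)=t/\sqrt v$ with $v=\be\zeta_1^2\ge1/3$. By independence and symmetry, the integral equals
\[
\int_0^\infty e^{-t}\prod_{j\in S}\frac{-\be[\zeta_j\sinh(t\alpha_j\zeta_j)]}{\sqrt v}\prod_{j\notin S}\be\cosh(t\alpha_j\zeta_j)\,dt .
\]
A factor with $j\in S$ has the sign of $-\alpha_j$ and modulus at least $t|\alpha_j|\sqrt v$. The other factors are at least $1$. Integrate in $t$.
\end{proof}

A \emph{test family} consists of a finite nonempty collection $\U$ of subsets of $\bn$, all of the same size $s$, and numbers $0<\alpha_j\le b_j$ with $\sum_{j\in S}\alpha_j\le\kappa$ for every $S\in\U$. For such a family, put
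\[
g_S(\zeta)=\Big(1+\sum_{j\in S}\alpha_j\zeta_j\Big)^{-1},\qquad
\mathbf g=|\U|^{-1/2}(g_S)_{S\in\U},\qquad
H=\min_{S\in\U}s!\,3^{-s/2}\prod_{j\in S}\alpha_j .
\]
We call $H$ the height of the family.

\begin{lemma}\label{orth}
For a test family and $T\le|\U|/2$, the following hold.
\begin{itemize}
\item[(1)] $\int\dist(\mathbf g(\zeta),F)^2d\mu\ge H^2/2$ for every subspace $F\subset\br^{\U}$ with $\dim F\le T$.
\item[(2)] $\mathfrak L_T\ge H^2/2$.
\end{itemize}
\end{lemma}

\begin{proof}
If $S,S'\in\U$ are distinct, then $S'$ contains an index outside $S$, so $\int g_Sp_{S'}\,d\mu=0$. By Lemma \ref{ridge}, $|\int g_Sp_S\,d\mu|\ge H$. We also use that for orthonormal vectors $(v_S)_{S\in\U}$ and any subspace $F$ of dimension at most $T$,
\begin{equation}\label{trace}
\sum_S\dist(v_S,F)^2\ge|\U|-T\ge|\U|/2 .
\end{equation}

(1) The $p_S$-coefficient of $\mathbf g$ is a multiple of the $S$th coordinate vector, of length at least $H|\U|^{-1/2}$. Apply Bessel's inequality to the component of $\mathbf g$ orthogonal to $F$, and then use \eqref{trace}.

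(2) Consider noiseless data from $u=g_Su^{(0)}$. Condition on the inputs and on any internal randomness of the estimator. By linearity, the scalar function $\langle\hat h(\cdot),u^{(0)}\rangle$ lies in a subspace of $L^2(\mu)$ of dimension at most $T$ that does not depend on $S$. Project onto the span of $(p_S)_{S\in\U}$, average over $S$, and apply \eqref{trace}.
\end{proof}

\subsection{One Equation with Large Widths}

We now place all members of a sequence of test families into one coefficient field. They occupy thin parallel layers, and the solution on each layer reveals the corresponding function $g_S$.

\begin{proposition}\label{laminate}
Let $\U_k$, $k\in\bn$, be test families with heights $H_k$. There is one admissible sequence $(a_j)$ such that
\[
\mathfrak d_T(u)\ge c\,2^{-k}H_k^2\qquad\text{whenever }1\le T\le c|\U_k| .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the flux is regular and not small.} Write $x=(s,x')$ with $s\in\br$; for $d=1$, omit the integrals in $x'$. Let $I$ be a bounded interval containing the projection of $\Omega$ onto the $s$-axis. In this step $a=a(s)$ is any measurable coefficient with values in $[1-\kappa,2]$, and $u$ is the corresponding solution. Then $\|u\|\le(1-\kappa)^{-1}$, and
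\[
1=\|f\|_{H^{-1}}^2\le\int a^2|\nabla u|^2\le2\langle f,u\rangle .
\]
The functionals $v\mapsto\int\varphi\,\partial_sv$, with $\varphi\in C_c^\infty(\Omega)$, are dense in $H^{-1}(\Omega)$. Indeed, a function $v\in H_0^1(\Omega)$ with $\partial_sv=0$ vanishes. Fix $\varphi$ whose functional is within $(1-\kappa)/4$ of $f$. Define the bounded operator
\[
J:\Y\to L^2(I),\qquad Jv(s)=\int\varphi(s,x')\,\partial_sv(s,x')\,dx' .
\]
Then $\int_IJu\ge1/4$.

Put $q=aJu$. Testing the equation with $\psi(s)\varphi(x)$, $\psi\in C_c^\infty(\br)$, shows that
\[
q'(s)=\int(a\nabla u\cdot\nabla\varphi-f\varphi)\,dx'
\]
in the weak sense. Hence $\|q'\|_{L^2}\le C_1$, and $|q(s)-q(s')|\le C_1|s-s'|^{1/2}$. Also $\int_I|q|\ge(1-\kappa)/4$, so $\max|q|\ge2c_1$ with $c_1=(1-\kappa)/(8|I|)$.

Divide $I$ into $m$ intervals $I_1,\dots,I_m$ of equal length $\ell\le(c_1/C_1)^2$. On at least one of them, $q$ has constant sign and $|q|\ge c_1$. The operator $J$ and the numbers $c_1,C_1,m,\ell$ do not depend on $a$.

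\emph{Step 2: the coefficients.} In each $I_i$, choose disjoint intervals $I_{i,k}$ of length $2^{-k}\ell$, $k\in\bn$. Divide $I_{i,k}$ into equal periods of length $\ell_k$, with
\[
C_1\sqrt{\ell_k}\le(1-\kappa)c_1H_k/4 .
\]
Divide each period into $|\U_k|$ equal cells, labelled by the sets $S\in\U_k$. Let $X_{i,k,S}$ be the union of the cells in $I_{i,k}$ with label $S$. On $X_{i,k,S}$, set $a_j=\alpha_j\mathbf 1\{j\in S\}$, using the numbers $\alpha_j$ of the $k$th family. This sequence satisfies Assumption \ref{a1}, and $1/a(s,\zeta)=g_S(\zeta)$ on $X_{i,k,S}$.

\emph{Step 3: the width.} Fix $k$, and let $\mathbf g$ belong to $\U_k$. Define $E_i:\Y\to\br^{\U_k}$ by
\[
(E_iv)_S=|\U_k|^{-1/2}\frac1{|X_{i,k,S}|}\int_{X_{i,k,S}}Jv .
\]
By the Cauchy--Schwarz inequality, $\|E_i\|^2\le2^k\|J\|^2/\ell$.

Let $\bar q_i(\zeta)$ be the mean of $q(\cdot,\zeta)$ over $I_{i,k}$. Comparing means within each period shows that the mean of $q$ over $X_{i,k,S}$ differs from $\bar q_i$ by at most $C_1\sqrt{\ell_k}$. On $X_{i,k,S}$ we have $Ju=qg_S$, and $g_S\le(1-\kappa)^{-1}$. Therefore
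\[
|E_iu(\zeta)-\bar q_i(\zeta)\mathbf g(\zeta)|\le c_1H_k/4 .
\]

Let $V\subset\Y$ have dimension at most $|\U_k|/(2m)$, and put $F=\sum_{i\le m}E_iV$. By Step 1, for every $\zeta$ there is an $i$ with $|\bar q_i(\zeta)|\ge c_1$. Using this $i$, we get
\[
c_1\dist(\mathbf g(\zeta),F)\le C2^{k/2}\dist(u(\zeta),V)+c_1H_k/4 .
\]
Take $L^2(\mu)$ norms. Since $\dim F\le|\U_k|/2$, Lemma \ref{orth}(1) bounds the left side from below by $c_1H_k/\sqrt2$. This proves the proposition.
\end{proof}

\begin{lemma}\label{rotation}
For every $T$, $\mathfrak R_T\ge\mathfrak D_T$.
\end{lemma}

\begin{proof}
Fix an admissible solution map $u$. Let $P_m$ be the projection onto the span $\Y_m$ of the first $m$ vectors of an orthonormal basis of $\Y$. Take zero noise and $G=OP_m$, where $O$ is a Haar-distributed orthogonal map of $\Y_m$. Condition on the inputs and on the internal randomness of the estimator.

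Let $V=\operatorname{span}\{P_mu(\zeta^t):t\le T\}$, and let $O_V$ equal $I$ on $V$ and $-I$ on its complement in $\Y_m$. The maps $O$ and $OO_V$ have the same law and produce the same data. At $\zeta$, the two targets are at distance $2\dist(P_mu(\zeta),V)$. By the parallelogram identity, the average risk is at least $\mathfrak d_T(P_mu)$. Finally, $\mathfrak d_T(P_mu)^{1/2}\ge\mathfrak d_T(u)^{1/2}-\|u-P_mu\|_\mu$, and the last term tends to zero.
\end{proof}

\subsection{Proofs of the Lower Bounds}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $\U_k$ consist of the sets in $\mathcal S_k$ of the most frequent size $s$. Take $\alpha_j=\kappa\min\{1/k,b_j\}$. This is a test family with $|\U_k|\ge Q_b(k)/(k+1)$. Since $s!/k^s\ge e^{-k}$ and $w_k(S)\ge e^{-k}$, its height is at least $(\kappa/(\sqrt3e^2))^k$. Apply Proposition \ref{laminate}, Lemma \ref{rotation} and Lemma \ref{orth}(2).
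\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Sufficiency in (1) follows from Theorem \ref{thm1}, by letting first $T$ and then $k$ tend to infinity. Sufficiency in (2) follows from the upper bound in Theorem \ref{thm3}(2).

Suppose $\inf_jb_j>0$, and fix an integer $k\ge1/\inf_jb_j$. For any $N$, choose a positive nonincreasing null sequence $b'\le b$ that agrees with $b$ up to $N$. Then $Q_{b'}(k)\ge N$. The constants in Theorem \ref{thm2} do not depend on $b'$, so $E_T\ge e^{-Ck}$ for every $T$.

Now suppose $b_j\to0$ and $jb_j\to\infty$ along a subsequence. For large $j$ in this subsequence, put $k=\lceil1/b_j\rceil\le2/b_j$. All $k$-element subsets of $\{1,\dots,j\}$ lie in $\mathcal S_k$, so
\[
Q_b(k)\ge\binom jk\ge(jb_j/2)^k .
\]
For $T=\lfloor e^{-Ck}Q_b(k)\rfloor$ we therefore have $k=o(\log T)$. Theorem \ref{thm2} gives $E_T\ge T^{-o(1)}$ along these values of $T$.
\end{proof}

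\begin{proof}[Proof of the lower bounds in Theorem \ref{thm3}]
(1) We use Assouad's method \citep[Chapter 2]{Tsybakov}. The argument is valid for all $\beta\ge1$. Put $n=\lceil T^{1/(2\beta)}\rceil$ and $\xi=c_0n^{-\beta}$, with $0<c_0\le\min\{\kappa,B\}$. For $\iota\in\{\pm1\}^n$, take $a_j=\iota_j\xi$ for $j\le n$, and $a_j=0$ otherwise. These constants are admissible. Take $G=I$ and $\epsilon=\chi u^{(0)}$, where $\chi$ has density $\sigma^{-1}\cos^2(\pi t/(2\sigma))$ on $[-\sigma,\sigma]$.

The square root of this density belongs to $H^1(\br)$. So the squared Hellinger distance between the laws of $\chi$ and $\chi+t$ is at most $Ct^2$. Changing one sign $\iota_j$ changes $1/a$ by at most $2\xi/(1-\kappa)^2$. Hence the two laws of the whole sample have squared Hellinger distance at most $CT\xi^2\le Cc_0^2$. For small $c_0$, their total variation distance is at most $1/2$.

Under the uniform prior on $\iota$, every estimate of $\iota_j$ is then wrong with probability at least $1/4$. By Lemma \ref{ridge}, the $p_{\{j\}}$-coefficient of $1/a$ has sign $-\iota_j$ and modulus at least $\xi/\sqrt3$. By Bessel's inequality, the average risk is at least
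\begin{equation}\label{assouad}
n\xi^2/12\gtrsim T^{-(1-\frac1{2\beta})} .
\end{equation}

For (2) and (3), let $n_k=\lfloor(kB)^{1/\beta}\rfloor$. When $n_k\ge k$, let $\U_k$ consist of all $k$-element subsets of $\{1,\dots,n_k\}$, with $\alpha_j=\kappa\min\{1/k,b_j\}$; this equals $\kappa/k$ for $j\le n_k$. For other $k$, use any test family. In the first case $|\U_k|\ge(n_k/k)^k$ and $H_k^2\ge(\kappa^2/(3e^2))^k$. Since $6e^2<45$, Proposition \ref{laminate} and Lemmas \ref{orth} and \ref{rotation} give one solution map $u$ with
\begin{equation}\label{final}
\min\{\mathfrak R_T,\mathfrak L_T,\mathfrak d_T(u)\}\ge c\,(\kappa^2/45)^k
\qquad\text{if }n_k\ge k\text{ and }T\le c\,(n_k/k)^k .
\end{equation}

(2) If $B\ge4$, then $n_k/k\ge B-1\ge\sqrt{2+B}$. Apply \eqref{final} with the smallest $k\in\bn$ such that $c(2+B)^{k/2}\ge T$. If $B<4$, use \eqref{assouad}.

(3) Here $k\log(n_k/k)=\frac{1-\beta}\beta k\log k+O(k)$. For any $\varepsilon>0$ and all large $T$, \eqref{final} applies with $k=\lceil(1+\varepsilon)\Phi(T)\rceil$. Let $\varepsilon\downarrow0$.
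\end{proof}

\appendix
\section{Two Obstructions for the Earlier Framework}\label{app}

\noindent\textbf{The targets leave every RKHS ball.}
Let $\sum_jb_j=\infty$, and let $\phi$ be the feature map of any scalar kernel bounded by $1$. For any $n$, choose disjoint finite sets $S_1,\dots,S_n$ and $0<\alpha_j\le b_j$ with $\sum_{j\in S_i}\alpha_j=\kappa$. For a uniform $\iota\in\{\pm1\}^n$, let $\zeta^\iota$ equal $\iota_i$ on $S_i$ and $0$ elsewhere. Then $g_{S_i}(\zeta^\iota)=(1-\kappa\iota_i)/(1-\kappa^2)$. If the solution maps $g_{S_i}u^{(0)}$ all have RKHS norm at most $R$, then
\[
\kappa\le\big|\be[\iota_ig_{S_i}(\zeta^\iota)]\big|\le R\,\big\|\be[\iota_i\phi(\zeta^\iota)]\big\| .
\]
Square and sum over $i$. Bessel's inequality gives $n\kappa^2\le R^2$, which fails for large $n$.

\medskip\noindent\textbf{A fixed product kernel fails at $\beta=1$.}
Suppose the eigenvalues are $\prod_jq_j^{\nu_j}$ with $q_j\in(0,1)$, as in \citet{YS}. A bound on the kernel that is uniform in the number of parameters requires $\|q\|_1<\infty$. Take $S=\{1,\dots,k\}$ and $\alpha_j=\min\{B,\kappa\}/k$ on $S$. By Lemma \ref{ridge}, the $p_S$-coefficient of $g_S$ has modulus at least $e^{-O(k)}$. By the arithmetic--geometric mean inequality, its eigenvalue satisfies $\omega\le(\|q\|_1/k)^k$.

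For any nonnegative schedule with $\eta_t(1+\lambda_t)\le1$, \eqref{residual} gives $1-r_{T+1}(\omega)\le T\omega$. So the expected error is at least $e^{-O(k)}$ as long as $T\le\frac12(k/\|q\|_1)^k$. This rules out every algebraic rate.

\end{document}
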